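# A short proof of the error bounds for feasible rounding in mixed-integer nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the feasibility result and the two a-priori error bounds of Neumann, Stein and Sudermann-Merx for the rounding methods FRA-ROR and FRA-ROPR. The assumptions are theirs: a solvable problem, Lipschitz conditions, and a global error bound for a consistent system of tightened constraints. One comparison inequality covers both methods and gives them the same sharp bound. No inner parallel set is used, and for FRA-ROR neither a relaxed optimal point nor a projection is needed.

For convex constraints with a uniform Slater point and uniformly bounded feasible sets, the same inequality yields an explicit linear rate in the mesh size without any theory of Hoffman constants.

**Keywords** Rounding · granularity · global error bound · exact penalization

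**Mathematics Subject Classification** 90C11 · 90C30 · 90C31

## 1 Introduction

This note concerns feasible roundings for the problem

$$
MIP_h:\quad \min_{z=(x,y)\in\mathbb R^n\times h\mathbb Z^m} f(z)\quad\text{s.t.}\quad g_i(z)\le 0,\ i\in I,\quad z\in Q_h .
$$

Here $h>0$ is the mesh size, $I=\{1,\dots,p\}$, the functions $f$ and $g_i$ are real-valued on $\mathbb R^n\times\mathbb R^m$, and

$$
Q_h:=\{(x,y)\in\mathbb R^n\times\mathbb R^m\mid y_h^\ell\le y\le y_h^u\}
$$

is a box with $y_h^\ell\in(h\mathbb Z\cup\{-\infty\})^m$ and $y_h^u\in(h\mathbb Z\cup\{+\infty\})^m$. We take $n\ge0$ and $m,p\ge1$. The problem is assumed to be solvable, with feasible set $M_h$ and optimal value $v_h$. Dropping the condition $y\in h\mathbb Z^m$ gives the relaxation $\widehat{MIP}_h$ with feasible set $\widehat M_h$.

Two Lipschitz conditions are in force throughout. With constants $L_i,L^f\ge0$ and an arbitrary norm $\|\cdot\|$, we require for all arguments

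$$
|g_i(x,y)-g_i(x,y')|\le L_i\|y-y'\|_\infty,\qquad i\in I, \tag{1.1}
$$

$$
|f(z)-f(z')|\le L^f\|z-z'\|. \tag{1.2}
$$

Put $L:=\max_{i\in I}L_i$ and $g_0:=f$, and let $L_0$ be any constant with which $g_0$ satisfies (1.1). If $\kappa$ is such that $\|\cdot\|\le\kappa\|\cdot\|_\infty$, then $L_0=\kappa L^f$ is admissible.

Building on work of Stein [8,9], Neumann, Stein and Sudermann-Merx [3] introduced the methods FRA-ROR and FRA-ROPR, which we recall in Section 2. Their main result is that every output $\check z$ is feasible and that, under a global error bound with constant $\gamma$,

$$
0\le f(\check z)-v_h\le
\begin{cases}
L^f(\gamma L+\kappa)\frac h2 & \text{for FRA-ROPR},\\[2pt]
L^f(\gamma L+\kappa)\frac h2+L_0h & \text{for FRA-ROR}
\end{cases} \tag{1.3}
$$

([3, Prop. 2.4, Th. 3.3, Th. 3.7]). They obtain feasibility from three lemmata on inner parallel sets and an enlargement of the box. Two further lemmata give the first bound. A sixth transfers it to FRA-ROR by comparing the two rounded outputs, at the cost of the term $L_0h$.

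The approach was developed further in [4,5,6], and the shortest earlier proof of which we are aware is that in [6]. We describe it from memory. It takes feasibility from the theory of enlarged inner parallel sets, projects a relaxed optimal point onto the tightened set, and splits the error of the FRA-ROR type method into three differences. This already avoids the term $L_0h$, so we claim no novelty for the improved constant.

The present proof is simpler in three respects.

- Feasibility follows directly from the inequality that also controls the effect of rounding on $f$. Inner parallel sets and their enlargements do not occur.
- For FRA-ROR we compare directly with an optimal point of $MIP_h$. The relaxed problem and the projection problem drop out, and they need not be solvable.
- Both methods satisfy one comparison inequality, so one argument proves both theorems.

The individual estimates are elementary and have counterparts in the earlier proofs, so the gain over [6] is modest and lies in the constructions that are removed. For FRA-ROR, the comparison inequality is the one behind Clarke's exact penalization [1, Prop. 2.4.3]. The saving is larger for the convergence rate in the convex case, where a convex combination with a Slater point, an idea of Robinson [7], replaces a perturbation theorem for Hoffman constants.

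Section 2 states the methods and proves feasibility. Section 3 proves the error bounds and the rate, and Section 4 concludes. None of our proofs relies on a cited result.

## 2 The main construction

A *rounding* of $z=(x,y)$ is a point $\check z=(x,\check y)$ with $\check y\in h\mathbb Z^m$ and $\|\check y-y\|_\infty\le\frac h2$. By (1.1) and the choice of $L_0$, every rounding satisfies

$$
g_i(\check z)\le g_i(z)+L_i\tfrac h2,\qquad i=0,1,\dots,p. \tag{2.1}
$$

This suggests the tightened set

$$
T_h:=\{z\in Q_h\mid g_i(z)+L_i\tfrac h2\le0,\ i\in I\},
$$

which is called $T'_{-h}$ in [3].

**Proposition 2.1** *Every rounding $\check z$ of a point $z\in T_h$ belongs to $M_h$.*

*Proof* By (2.1) we have $g_i(\check z)\le0$ for $i\in I$. A mesh point that violates a bound of $Q_h$ does so by at least $h$. Since $z\in Q_h$ and no coordinate moves by more than $\frac h2$, we also have $\check z\in Q_h$. □

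The two methods of [3] differ in the point $z\in T_h$ that they round.

**FRA-ROR** (retract, optimize, round): Let $z$ minimize $f$ over $T_h$, and return a rounding of $z$.

**FRA-ROPR** (relax, optimize, project, round): Let $w$ solve $\widehat{MIP}_h$, let $z$ minimize $\|\cdot-w\|$ over $T_h$, and return a rounding of $z$.

An *output* is any point obtained in this way, with arbitrary choices among minimizers and roundings.

*Remark 2.2* The error bounds in [3] are stated in the setting above. The feasibility result there also allows a constraint $z\in D$, with (1.1) assumed only on $D$. A point $(x,y)\in T_h$ is then also required to satisfy $(x,y')\in D$ whenever $\|y'-y\|_\infty\le\frac h2$. Thus $z,\check z\in D$, and the proof of Proposition 2.1 applies unchanged.

## 3 Error bounds

For $w=(x,y)$, the largest violation of the constraints of $T_h$ is

$$
\rho_h(w):=\max\Big\{0,\ \max_{i\in I}\big(g_i(w)+L_i\tfrac h2\big),\ \max_j\,(y_h^\ell-y)_j,\ \max_j\,(y-y_h^u)_j\Big\}.
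$$

The global error bound assumed in [3, Th. 3.3, Th. 3.7] is

$$
\operatorname{dist}(w,T_h):=\inf_{u\in T_h}\|u-w\|\le\gamma\,\rho_h(w)\qquad\text{for all } w\in\mathbb R^n\times\mathbb R^m, \tag{3.1}
$$

where $\gamma$ may depend on $h$.

### 3.1 An error bound for FRA-ROR and FRA-ROPR

**Theorem 3.1** *Let $MIP_h$ be solvable, let (1.1) and (1.2) hold, let $T_h\ne\emptyset$, and let (3.1) hold with some $\gamma>0$. Then every output $\check z$ of FRA-ROR or FRA-ROPR belongs to $M_h$ and satisfies*

$$
0\le f(\check z)-v_h\le\big(L^f\gamma L+L_0\big)\tfrac h2. \tag{3.2}
$$

*Proof* Proposition 2.1 gives $\check z\in M_h$ and hence the first inequality.

Let $z\in T_h$ be the point that was rounded. For FRA-ROR let $w$ be an optimal point of $MIP_h$, and for FRA-ROPR let $w$ be the relaxed optimal point used by the method. In both cases $w\in\widehat M_h$ and $f(w)\le v_h$. Moreover,

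$$
f(z)\le f(w)+L^f\|u-w\|\qquad\text{for all } u\in T_h. \tag{3.3}
$$

For FRA-ROR this follows from $f(z)\le f(u)$ and (1.2) applied to $u,w$. For FRA-ROPR it follows from (1.2) applied to $z,w$ and $\|z-w\|\le\|u-w\|$.

Since $w\in\widehat M_h$, we have $\rho_h(w)\le L\frac h2$. Using in turn (2.1) with $i=0$, the infimum over $u$ in (3.3), and (3.1), we obtain

$$
f(\check z)-L_0\tfrac h2\ \le\ f(z)\ \le\ v_h+L^f\operatorname{dist}(w,T_h)\ \le\ v_h+L^f\gamma L\tfrac h2 .\qquad\square
$$

The choice $L_0=\kappa L^f$ gives the first line of (1.3) for both methods, and therefore also the weaker second line. This completes the proof of the main result of [3].

*Example 3.2* The bound is attained. Let $n=0$, $m=p=1$, $Q_h=\mathbb R$, $f(y)=y$ and $g_1(y)=-y$. Then $v_h=0$ and $T_h=[\frac h2,\infty)$, and we may take $L^f=L_0=L=\gamma=1$. Both methods find $z=\frac h2$. For the rounding $\check z=h$, the error and the upper bound in (3.2) both equal $h$. Thus neither the factor $\frac12$ nor the order in $h$ can be improved.

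*Example 3.3* The hypotheses do not imply that the relaxation is solvable. Let $n=m=p=h=1$, $Q_1=\mathbb R^2$ and

$$
f(x,y)=\max\{y,\ \tfrac14+e^{-|x|}\},\qquad g_1(x,y)=\tfrac14-y .
$$

For the $\ell_\infty$-norm we may take $L^f=L_0=L=\gamma=1$. The point $(1,1)$ solves $MIP_1$, and $(1,\frac34)$ minimizes $f$ over $T_1=\{(x,y)\mid y\ge\frac34\}$. The relaxed infimum $\frac14$ is not attained. Theorem 3.1 applies to FRA-ROR, although the FRA-ROPR output with which [3] compares it does not exist.

### 3.2 A linear rate for convex constraints

Since $\gamma$ may depend on $h$, Theorem 3.1 alone gives no rate for $h\to0$. For convex constraints, [3, Cor. 3.5] obtains one from the boundedness of Hoffman constants under perturbations. However, (3.3) was derived without (3.1), so it suffices to insert one suitable point $u$. The following is the Slater type condition [3, Ass. 2.8] in our setting.

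**Assumption 3.4** *There are $h'>0$ and a point $\bar z$ with $g_i(\bar z)<0$, $i\in I$, and $\bar z\in Q_h$ for all $h\in(0,h']$.*

Under this assumption we fix any $\bar h\in(0,h']$ with $g_i(\bar z)+L_i\frac{\bar h}2\le0$, $i\in I$. Then $\bar z\in T_h$ for all $h\in(0,\bar h]$.

**Corollary 3.5** *In the setting of Section 1, let the functions $g_i$, $i\in I$, be convex and let Assumption 3.4 hold. Suppose that all sets $\widehat M_h$, $h\in(0,\bar h]$, lie in the ball of radius $R$ about $\bar z$. Then for these $h$ every output $\check z$ of FRA-ROR or FRA-ROPR satisfies*

$$
0\le f(\check z)-v_h\le\Big(\frac{L^fR}{\bar h}+\frac{L_0}2\Big)h .
$$

*Proof* The first inequality follows from Proposition 2.1. Take $w$ as in the proof of Theorem 3.1, and put $t:=h/\bar h$ and $u:=(1-t)w+t\bar z\in Q_h$. Convexity and $g_i(w)\le0$ give

$$
g_i(u)\le t\,g_i(\bar z)\le-L_i\tfrac h2,\qquad i\in I .
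$$

Hence $u\in T_h$, and $\|u-w\|=t\|\bar z-w\|\le tR$. Now (2.1) and (3.3) yield $f(\check z)-L_0\frac h2\le v_h+L^ftR$. □

*Remark 3.6* For a linear rate it suffices that the sets $M_h$ lie in a common ball about $\bar z$, say of radius $R'$. Indeed, a rounding of $u$ lies in $M_h$, so for $h\le\bar h/2$ we have

$$
\tfrac12\|w-\bar z\|\le\|u-\bar z\|\le R'+\kappa\tfrac h2 .
$$

For these $h$ the proof works with $R=2R'+\kappa\bar h$.

In [3, Cor. 3.5] boundedness is required for all sufficiently small $h$. We have read this as boundedness uniformly in $h$. The next example shows that the assertion fails if each set is merely bounded.

*Example 3.7* Let $n=0$, $m=2$, $p=1$, $f(y)=-y_2$ and $g_1(y)=\|y\|_2-y_1-1$, with $L_1=4$. Let $Q_h$ be given by $0\le y_1\le r_h$, where $r_h\in h\mathbb Z$ and $r_h\ge h^{-4}$. Assumption 3.4 holds with $\bar z=0$, and each set

$$
\widehat M_h=\{y\mid 0\le y_1\le r_h,\ y_2^2\le2y_1+1\}
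$$

is compact. With $s_h:=\sqrt{2r_h+1}$, the feasible point $(r_h,h\lfloor s_h/h\rfloor)$ shows $v_h\le-s_h+h$. For $h<\frac12$ the set $T_h$ is nonempty and compact, and its points satisfy

$$
y_2^2\le2(1-2h)y_1+(1-2h)^2\le(1-2h)s_h^2\le(1-h)^2s_h^2 .
$$

Every output therefore has objective value at least $-(1-h)s_h-\frac h2$. Its error is at least $hs_h-\frac32h\ge\frac1h-\frac32h$, which tends to infinity as $h\to0$.

## 4 Conclusions

Under the assumptions of [3], the feasibility and the a-priori error bounds of both rounding methods follow from the rounding inequality (2.1) and the comparison inequality (3.3). Taking the infimum in (3.3) gives a common sharp bound under a global error bound. Evaluating it at one convex combination gives a linear rate for convex constraints with a uniform Slater point and uniformly bounded feasible sets.

## References

1. F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
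2. A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, Vol. 49 (1952), 263–265. (The origin of error bounds of the form (3.1).)
3. C. Neumann, O. Stein, N. Sudermann-Merx, A feasible rounding approach for mixed-integer nonlinear optimization problems, Optimization Online, Preprint ID 2016-05-5459, version of May 24, 2016.
4. C. Neumann, O. Stein, N. Sudermann-Merx, A feasible rounding approach for mixed-integer optimization problems, *Computational Optimization and Applications*, Vol. 72 (2019), 309–337.
5. C. Neumann, O. Stein, N. Sudermann-Merx, Granularity in nonlinear mixed-integer optimization, *Journal of Optimization Theory and Applications*, Vol. 184 (2020), 433–465.
6. C. Neumann, O. Stein, N. Sudermann-Merx, Bounds on the objective value of feasible roundings, *Vietnam Journal of Mathematics*, Vol. 48 (2020), 299–313.
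7. S.M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM Journal on Control*, Vol. 13 (1975), 271–273.
8. O. Stein, Error bounds for mixed integer linear optimization problems, *Mathematical Programming*, Vol. 156 (2016), 101–123.
9. O. Stein, Error bounds for mixed integer nonlinear optimization problems, *Optimization Letters*, 2016, DOI 10.1007/s11590-016-1011-y.
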